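# On the Power of Adaptivity in Packing a Submodular Knapsack of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

Suppose that weighted items are packed one by one into a knapsack of unknown capacity in order to maximize a monotone submodular function. An item that fits is packed irrevocably. An item that does not fit is discarded, and packing may continue. A *universal* policy fixes the order of the items in advance, whereas an *adaptive* policy reacts to the outcomes. For modular functions, both kinds of deterministic policies have the same optimal worst-case guarantee of $\frac12$.

We show that universal policies lose this guarantee for submodular functions when items may be heavier than the capacity. There is an instance on which an adaptive policy is optimal for *every* capacity, while each deterministic universal policy packs at most $0.48$ times the optimum for some capacity.

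We then show how to compute near-optimal adaptive policies. The input is a list of demands, each asking for a given value at all capacities from a given threshold on. For every fixed $\varepsilon>0$, a polynomial-time algorithm either proves that no deterministic adaptive policy meets the demands or returns one that meets all of them up to the factor $1-\frac1e-\varepsilon$. No factor above $1-\frac1e$ is possible unless $P=NP$. For modular functions, we obtain the factor $1-\varepsilon$ and an approximation scheme for the most robust adaptive policy of a given instance.

Keywords: *Combinatorial optimization, submodular maximization, knapsack, unknown capacity, adaptivity.*

## 1. Introduction.

Submodular functions model diminishing returns, and their maximization under a budget is a basic problem of combinatorial optimization.

**Definition 1.** *An **instance** $(I,f,w)$ consists of a set $I$ of $n$ **items**, rational **weights** $w_i>0$, and a monotone submodular function $f\colon 2^I\to\mathbb{Q}_{\ge0}$ with $f(\emptyset)=0$ and $f(i):=f(\{i\})>0$ for $i\in I$. We write $w(X):=\sum_{i\in X}w_i$, $f(X\mid Y):=f(X\cup Y)-f(Y)$, and*
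$$\mathrm{Opt}(B):=\max\{f(X)\colon X\subseteq I,\ w(X)\le B\}.$$

Algorithms access $f$ through a value oracle whose answers have polynomial encoding length. For a known capacity $B$, a greedy algorithm of Wolsey (1982) approximates $\mathrm{Opt}(B)$ by the factor $\omega=0.357\ldots$. Sviridenko (2004) achieved $1-\frac1e$, which is best possible unless $P=NP$ (Feige 1998).

Often the capacity is not known. Consider a laboratory that orders sensors one at a time and learns only whether its funder approves or rejects each order. It may hand in a fixed priority list, or it may choose each order after seeing the earlier decisions.

**Definition 2.** *An **adaptive policy** $\pi$ is a deterministic rule that, given the outcomes so far, tries a new item or stops. A tried item is packed if it fits and is discarded otherwise. A **universal policy** tries all items in a fixed order. We denote by $g^\pi(B)$ the value packed at capacity $B$. The **robustness factor** of $\pi$ is*
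$$r(\pi):=\inf\{g^\pi(B)/\mathrm{Opt}(B)\colon B\ge \min\nolimits_{i\in I}w_i\}.$$

For modular functions, Disser et al. (2017) constructed universal policies with robustness factor $\frac12$ and showed that adaptive policies cannot guarantee more. Münch et al. (2024) considered submodular functions. They showed that a universal policy matches Wolsey's algorithm at all capacities that hold the heaviest item, and that this is impossible for arbitrary capacities. They asked what universal policies can guarantee in the latter case, and proposed weighted matroid and coverage functions as a first test. They also described the search for the best policy of a given instance as a leader-follower problem, in which the follower chooses the capacity.

This leads to two questions. How much is lost by giving up adaptivity? And how close can an efficient algorithm come to the best adaptive policy, which may be a decision tree of exponential size? We state the second question for arbitrary requirements.

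**Definition 3.** *A **demand** is a pair $(B,T)$ of positive rationals. A policy $\pi$ **$\kappa$-meets** it if $g^\pi(B')\ge\kappa T$ for all $B'\ge B$, and **meets** it if this holds for $\kappa=1$.*

### 1.1. Results.

Our first result concerns universal policies (Theorem 1). We construct an instance on which an adaptive policy has robustness factor $1$ and no universal policy has a robustness factor above $0.48$. Its objective is a weighted rank function of a partition matroid and also a weighted coverage function. To our knowledge, this is the first upper bound below the modular value $\frac12$. It relies on capacities smaller than the heaviest item, and it does not exclude a smaller positive guarantee.

Our main algorithmic result concerns adaptive policies (Theorem 2). For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm takes any list of demands. It either reports correctly that no adaptive policy meets them all, or returns one that $(1-\frac1e-\varepsilon)$-meets them all. The factor $1-\frac1e$ is optimal unless $P=NP$. Thus, competing with all adaptive policies at all capacities has the same approximation threshold as packing a single known knapsack.

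For modular functions, the factor improves to $1-\varepsilon$ (Theorem 4). As a consequence, the leader-follower problem for adaptive policies has a polynomial-time approximation scheme in the modular case. For submodular functions we approximate it by $(1-\frac1e)^2-\varepsilon$, which we do not claim to be optimal (Corollary 1). Table 1 summarizes these results.

### 1.2. Further related work.

Kawase et al. (2019) gave the first adaptive policies with a constant robustness factor for submodular functions, and a randomized universal policy. Klimm and Knaack (2022) reached the factor $\omega$ adaptively, and Münch et al. (2024) simplified their algorithm. For unit weights, Bienkowski et al. (2026) showed that some order has robustness factor $1/1.373$. All these guarantees are worst-case bounds against $\mathrm{Opt}$.

Policies tailored to the instance have been studied for modular functions *without* discarding. Megow and Mestre (2013) gave an approximation scheme for the most robust order, and Aouad and Segev (2023) gave one for the related incremental knapsack problem. With discarding, Disser et al. (2017) showed that it is coNP-hard to decide whether a universal policy with a given robustness factor exists.

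We use several known ideas. The gates in Section 3 generalize the swap items of Disser et al. (2017) and Münch et al. (2024). Section 4 combines partial enumeration (Sviridenko 2004), the small simultaneous steps of continuous greedy (Calinescu et al. 2011), and multiplicative weights (cf. Azar and Gamzu 2012; Udwani 2018). Chekuri et al. (2010) obtained the factor $1-\frac1e-\varepsilon$ for a constant number of submodular objectives, whereas the number of demands here is unbounded.

| | modular | submodular |
|---|---|---|
| worst-case robustness factor of universal policies | $\frac12$ (Disser et al. 2017) | at most $0.48$ (Thm. 1) |
| meeting demands adaptively | $\frac12\to 1-\varepsilon$ (Thm. 4) | $\omega\to1-\frac1e-\varepsilon$ (Thm. 2) |
| approximating the most robust adaptive policy | $\frac12\to1-\varepsilon$ (Cor. 1) | $\omega\to(1-\frac1e)^2-\varepsilon$ (Cor. 1) |

Table 1: Results for arbitrary capacities with discarding. The factors to the left of the arrows follow from Disser et al. (2017) and Klimm and Knaack (2022).

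### 1.3. Outline.

Section 2 proves the bound for universal policies. Section 3 reduces adaptive policies to short sequences of stack operations. Sections 4 and 5 use this normal form for submodular and modular functions, respectively. Section 6 treats the leader-follower problem. The Appendix contains two deferred proofs.

## 2. Non-adaptive packing with discarding cannot reach one half.

A universal policy must try an item even if it has already packed a better substitute. We force it to begin with a long chain of such substitutes, whose total weight eventually grows faster than their value. As in the tight modular instance of Disser et al. (2017), Fibonacci numbers appear in the weights.

**Theorem 1.** *There is an instance, whose objective is a weighted rank function of a partition matroid, such that*

*(i) some adaptive policy $\pi$ has $g^\pi(B)=\mathrm{Opt}(B)$ for all $B$, and*

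*(ii) every universal policy has robustness factor at most $\frac{12}{25}$.*

*Proof.* Let $\alpha=\frac{12}{25}$ and $\rho=1/\alpha$. Let
$$(k_1,\dots,k_5)=(2,3,6,12,12),\qquad (e_1,\dots,e_5)=(1,2,4,8,7),$$
and continue both sequences by the rule $x_j=x_{j-1}+x_{j-2}$ for $j\ge6$. Define
$$v_j=\rho^j\quad(1\le j\le4),\qquad v_j=\rho v_{j-1}-(k_{j-1}-1)\quad(j\ge5).$$
The numbers $k_4,k_5,k_6,\dots$ are $12$ times the Fibonacci numbers. Hence
$$\lim_{j\to\infty}\frac{v_j}{\rho^j}=1-\sum_{j\ge5}(k_{j-1}-1)\alpha^j=1-\alpha^5\Big(\frac{12}{1-\alpha-\alpha^2}-\frac1{1-\alpha}\Big)=-0.0068\ldots$$
So there is a least $M\ge4$ with
$$(\rho-1)v_M\le k_{M+1}-1. \tag{1}$$
Since $(\rho-1)v_4>20$, we have $M\ge5$. Put $q=e_{M+1}+1$ and $w_j=qk_j-e_j$. These numbers increase strictly, and
$$\lfloor (w_j-1)/q\rfloor=k_j-1\qquad(1\le j\le M+1). \tag{2}$$

The instance consists of items $y_1,\dots,y_M$ of weights $w_1,\dots,w_M$ and a set $Z$ of $k_{M+1}$ items of weight $q$. With $\max\emptyset=0$, let
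$$f(X)=|X\cap Z|+\max\{v_j\colon y_j\in X\}.$$

*Proof of (i).* With $v_0=w_0=0$, we claim that
$$v_j-v_{j-1}\ge\lceil (w_j-w_{j-1})/q\rceil\qquad(1\le j\le M). \tag{3}$$
For $j\le5$, the right-hand sides are $2,1,3,6,1$, and the left-hand sides exceed $2,2,4,9,9$. For $j\ge6$, the right-hand side is $\lceil w_{j-2}/q\rceil=k_{j-2}$, and the minimality of $M$ gives
$$v_j-v_{j-1}=(\rho-1)v_{j-1}-(k_{j-1}-1)>k_j-k_{j-1}=k_{j-2}.$$
In particular, $v_1,\dots,v_M$ are positive and increasing. Thus $f$ is a weighted rank function of a partition matroid. It is also a weighted coverage function, in which the $y_j$ cover nested sets.

Some optimal set contains at most one $y_j$. By (3), adding $y_1$, or exchanging $y_{j-1}$ for $y_j$, gains at least the number of items of $Z$ that it displaces. It is therefore optimal to try $y_M,y_{M-1},\dots,y_1$ until one fits, and then to try all items of $Z$.

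*Proof of (ii).* Let $B_1=w_1$ and $B_j=w_1+\dots+w_{j-1}+q-1$ for $j\ge2$. Then $B_j=w_j$ for $j\le4$, and induction gives $B_j=w_{j+1}-1$ for $j\ge4$. In particular, $B_j-w_j=w_{j-1}-1$ for $j\ge5$. Together with (2), this shows for $2\le j\le M$ that
$$w_j\le B_j<\min\{w_{j+1},\,w_{j-1}+w_j\}\quad\text{and}\quad \mathrm{Opt}(B_j)\ge v_j+\Big\lfloor\frac{B_j-w_j}q\Big\rfloor=\rho v_{j-1}. \tag{4}$$

Suppose that a universal policy $N$ has $r(N)>\alpha$. We show by induction that $y_1$ precedes all of $Z$ and that $y_j$ precedes $y_{j-1}$ for $j\geq 2$.

If an item of $Z$ precedes $y_1$, then at capacity $B_1=2q-1$ the policy packs a single item of $Z$. This gives $g^N(B_1)=1\le\alpha\,\mathrm{Opt}(B_1)$, a contradiction.

Now let $j\ge2$ and suppose that $y_{j-1}$ precedes $y_j$. At capacity $B_j$, no item heavier than $y_j$ fits, so $y_{j-1}$ is packed first. After that, $y_j$ no longer fits by (4). The items $y_{j-2},\dots,y_1$ precede $Z$ and are all packed. They leave the capacity $q-1$, so no item of $Z$ fits. Hence $g^N(B_j)=v_{j-1}\le\alpha\,\mathrm{Opt}(B_j)$, again a contradiction.

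Thus $N$ begins with $y_M,\dots,y_1$, and $g^N(B_{M+1})=v_M$. Since $B_{M+1}-w_M=w_{M+1}-1$, (2) and (1) give
$$\mathrm{Opt}(B_{M+1})\ge v_M+k_{M+1}-1\ge\rho v_M.$$
This contradicts $r(N)>\alpha$. □

## 3. A normal form for adaptive policies.

From now on, $1/\varepsilon\ge4$ is a fixed integer, $D:=1/\varepsilon^2+1$, and $\Lambda:=D(D+2)$. Notice that $(1+\varepsilon)^{D-1}\ge1/\varepsilon$. We also fix a nonempty list of demands $(B_h,T_h)$.

### 3.1. Plans and their execution.

**Definition 4.** *A **plan** operates an initially empty stack of subsets of $I$ in stages $j=1,\dots,m$. In stage $j$, it*

1. *either empties the stack, or removes from the top some sets (possibly none) that were all pushed in stage $j-D$ or later,*
2. *pushes a singleton, the **gate** of stage $j$, and*
3. *pushes at most $D+1$ further sets.*

*A set is **recent** in stage $j$ if it was pushed after stage $j-D$. The **windows** $W_j^0$ and $W_j$ consist of the recent sets on the stack after steps 2 and 3, respectively, and $f(W)$ is the value of the union of a window $W$.*

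*The **cost** of a set is the weight of its items that lie in no recent set below it when it is pushed. The **load** $s_j$ is the total cost of the stack $\Sigma_j$ after stage $j$.*

A window has at most $\Lambda$ sets. The union of $\Sigma_j$ weighs at most $s_j$, since each item is charged to the lowest set containing it.

**Definition 5.** *For $\kappa>0$, let $U=\{0\}\cup\{\kappa T_h\}_h$ and $d(u)=\min\{B_h\colon\kappa T_h>u\}$, where $\min\emptyset=\infty$. A plan is **$\kappa$-feasible** if there are **promises** $0=u_0\le\dots\le u_m$ in $U$ with $d(u_m)=\infty$ and*
$$f(W_j^0)\ge u_{j-1},\qquad f(W_j)\ge u_j,\qquad s_j\le d(u_{j-1})\qquad(1\le j\le m).$$

A plan is executed from its last stage backwards. Offering an item means trying it, except that an item already packed counts as a success and an item already discarded counts as a failure. The latter item would not fit anyway.

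**Algorithm 1:**

**Input:** A plan with $m$ stages.
**Output:** A packed set.

1. $k\leftarrow m$.
2. Offer the items of $\Sigma_k$ from bottom to top until one fails. If none fails, stop.
3. Let $b$ be the stage that pushed the set in which the failure occurred.
4. If this set is the gate of stage $b$ and $b>1$, set $k\leftarrow b-1$ and go to Line 2. Otherwise, stop.

**Lemma 1.** *For a $\kappa$-feasible plan, Algorithm 1 is an adaptive policy that $\kappa$-meets all demands.*

*Proof.* The sets below the gate of stage $b$ form an initial segment of $\Sigma_{b-1}$. Hence, at any failure, the packed items are exactly those offered before it in the current pass through $\Sigma_k$.

Fix $j$ and a capacity $B\ge s_j$. We show that $k\ge j$ is maintained and that the final value is at least $u_j$. If no item fails, the value is at least $f(W_k)\ge u_j$.

Consider a failure in a set pushed in stage $b$. If $b\le j$, this set and all sets below it belong to $\Sigma_j$. Then the item would fit, so $b>j$. If the set is the gate, we continue with $k=b-1\ge j$. Otherwise, $W_b^0$ has been packed, and its value is at least $u_{b-1}\ge u_j$.

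For a demand $(B_h,T_h)$, take the first $j$ with $u_j\ge\kappa T_h$. Then $s_j\le d(u_{j-1})\le B_h$, and the claim follows. □

### 3.2. Every adaptive policy is close to a plan.

For an adaptive policy $\pi$, let $\hat g(B):=\min_{B'\ge B}g^\pi(B')$. The function $g^\pi$ is constant on each of finitely many intervals $[a,b)$, so $\hat g$ is a nondecreasing right-continuous step function. The policy meets $(B,T)$ if and only if $\hat g(B)\ge T$.

**Lemma 2.** *Let $\pi$ be an adaptive policy with $\hat g\not\equiv0$. There are $m\le n^2/\varepsilon$, capacities $C_1<\dots<C_m<C_{m+1}=\infty$, values $0=V_0<\dots<V_m$, and a plan with $m$ stages such that*

*(i) $\hat g(B)\le(1+\varepsilon)V_{j-1}$ for $B<C_j$ and $1\le j\le m+1$,*

*(ii) the sets of $\Sigma_j$ are nonempty, disjoint, and of total weight at most $C_j$,*

*(iii) $f(W_j^0)\ge(1-\varepsilon)V_{j-1}$ and $f(W_j)\ge(1-\varepsilon)V_j$, and*

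*(iv) a set pushed in stage $b<m$ and not removed in stage $b+1$ has value at most $V_b$.*

*Proof.* Let $C_1$ be the least capacity with $\hat g(C_1)>0$. Given $C_j$, put $V_j=\hat g(C_j)$. Let $C_{j+1}$ be the least capacity with $\hat g(C_{j+1})\ge(1+\varepsilon)V_j$, as long as one exists. This gives (i).

Each $V_j$ is the value of a nonempty set, so it lies in $[f(i),nf(i)]$ for some $i\in I$. Each of these intervals contains at most $n/\varepsilon$ of the $V_j$. Hence $m\le n^2/\varepsilon$.

Let $P_j$ be the list of items packed at capacity $C_j$, in packing order. We need three facts.

*Fact A.* Let $Q$ be an initial segment of the list packed at capacity $B$, and let $w(Q)\le B'\le B$. Then the run at $B'$ also begins by packing $Q$. Indeed, until $Q$ is complete, failures at $B$ are failures at $B'$, and the items of $Q$ still fit. In particular, $g^\pi(w(Q))=f(Q)$.

*Fact B.* A common initial segment $Q$ of $P_h$ and $P_j$, with $h<j$, has $f(Q)\le V_h$. By Fact A, $Q$ is packed at all capacities in $[C_h,C_j]$. So $V_h\ge\min\{f(Q),V_j\}$, while $V_j>V_h$.

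*Fact C.* For $j\ge2$, there is a common initial segment $H_j$ of $P_{j-1}$ and $P_j$ that is followed in $P_j$ by an item $y_j$ with $f(H_j\cup\{y_j\})\ge V_{j-1}$. Indeed, by Fact B the runs at $C_{j-1}$ and $C_j$ differ. At their first difference, an item $y_j$ fits only at $C_j$. Let $H_j$ be the list packed before it. Then $w(H_j\cup\{y_j\})>C_{j-1}$, and Fact A gives the bound.

Let $H_1$ be empty and let $y_1$ be the first item of $P_1$. We view $P_1,\dots,P_m$ as the states of a stack of single items. Stage $j$ pops down to $H_j$ and then pushes $y_j$ and the rest of $P_j$. An entry that is pushed in stage $b$ and last present in $P_c$ has *lifetime* $\min\{c-b,D\}$.

We group the entries pushed in stage $b$ into blocks. One block is $\{y_b\}$, and the other entries are grouped by lifetime. Lifetimes do not increase towards the top, so each block is contiguous. Besides the gate, there are at most $D+1$ blocks per stage.

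The plan pushes these blocks. Its removals in stage $j$ are defined as follows.

- If all entries popped in stage $j$ were pushed in stage $j-D$ or later, their lifetimes are below $D$. They therefore form whole blocks, and the plan removes these.
- Otherwise, the plan empties its stack. In this case, all entries of $H_j$ were pushed before stage $j-D$.

By induction, $\Sigma_j$ partitions a final segment of $P_j$ that contains all entries pushed after stage $j-D$. This gives (ii), and Fact B gives (iv).

The remaining entries of $P_j$ were pushed in stage $j-D$ or earlier. If there are any, they form a common initial segment of $P_{j-D}$ and $P_j$. By Fact B, their value is at most $V_{j-D}\le\varepsilon V_{j-1}$. Now (iii) follows from subadditivity, Fact C, and $f(P_j)\ge V_j$. □

**Lemma 3.** *Let $\pi$ meet all demands, and take $m$, $C_j$, $V_j$ from Lemma 2. A plan with $m$ stages is $\kappa$-feasible if, for all $j$,*
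$$s_j\le C_j,\qquad f(W_j^0)\ge\kappa(1+\varepsilon)V_{j-1},\qquad f(W_j)\ge\kappa(1+\varepsilon)V_j.$$

*Proof.* Let $u_j$ be the largest element of $U$ that is at most $\kappa(1+\varepsilon)V_j$. If $\kappa T_h>u_{j-1}$, then $\hat g(B_h)\ge T_h>(1+\varepsilon)V_{j-1}$, so $B_h\ge C_j$ by Lemma 2(i). Hence $d(u_{j-1})\ge C_j$ for $1\le j\le m+1$. □

### 3.3. Searching for a plan.

**Lemma 4.** *Given $\kappa$ and a family $\mathcal C\subseteq2^I$, one can find a $\kappa$-feasible plan with at most $n^2/\varepsilon$ stages that pushes only sets of $\mathcal C$, or decide that none exists. For fixed $\varepsilon$, the running time is polynomial in $|\mathcal C|$ and the input length.*

*Proof.* The *state* after stage $j$ consists of $j$, the promise $u_j$, and the window $W_j$ together with the push stages and costs of its sets. Each cost is determined by at most $\Lambda+1$ sets of $\mathcal C$, so there are polynomially many states.

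The sets that stage $j+1$ can remove without emptying the stack lie in $W_j$. So do the earlier sets that are still recent in stage $j+1$. Hence the possible operations, their costs, and the two new windows depend only on the state.

The new load is a nondecreasing function of the old load, and loads are constrained only from above. It therefore suffices to keep, for each state, a partial plan of least load among those satisfying the conditions so far. We compute these plans stage by stage and accept any state with $d(u_j)=\infty$. □

## 4. Adaptively meeting demands for a submodular function.

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given an instance and a list of demands, either reports correctly that no adaptive policy meets all demands, or returns an adaptive policy that $(1-\frac1e-\varepsilon)$-meets all demands. The returned policy can be executed in polynomial time.*

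The plan of Lemma 2 pushes arbitrary sets, whereas Lemma 4 needs a family of polynomial size. The next theorem supplies such a family. The family does not depend on the sets to be replaced, or on their number. We write $O_W:=\bigcup_{j\in W}O_j$, and likewise $A_W$.

**Theorem 3.** *For fixed $\Lambda$ and $\varepsilon$, one can compute in polynomial time a family $\mathcal C\subseteq2^I$ with the following property. Let $O_1,\dots,O_N\subseteq I$ be nonempty. Let $\mathcal W$ be a family of subsets of $\{1,\dots,N\}$ such that two indices of the same member differ by less than $\Lambda$, and each index lies in at most $\Lambda$ members. Then there are $A_1,\dots,A_N\in\mathcal C$ such that $w(A_j)\le w(O_j)$, $A_j=O_j$ whenever $|O_j|=1$, and*
$$f(A_W)\ge\big(1-\tfrac1e-\varepsilon\big)f(O_W)\qquad\text{for all }W\in\mathcal W.$$

### 4.1. Serving several windows at once.

We use the constants
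$$p=7\Lambda/\varepsilon,\qquad r=\Lambda p^2,\qquad \mu=pr\Lambda,\qquad q=p^2\mu.$$
A set may lie in several windows, so we need a greedy order that makes progress in all of them.

**Algorithm 2:**

**Input:** Sets $Y_1,\dots,Y_k\subseteq I$ and numbers $t_1,\dots,t_k>0$, where $1\le k\le\Lambda$.
**Output:** An ordering of a set $J\subseteq I$.

1. Define $G_h(X):=f(X\mid Y_h)/t_h$ and $J:=\{i\in I\colon G_h(i)\le\frac1{p\mu}\text{ for all }h\}$.
2. $X\leftarrow\emptyset$, and $\lambda_h\leftarrow1$ for all $h$.
3. While $X\ne J$:
   - Output an item $i\in J\setminus X$ that maximizes $\sum_h\lambda_hG_h(i\mid X)/w_i$, breaking ties by a fixed rule.
   - Set $\lambda_h\leftarrow\lambda_h(1-\mu G_h(i\mid X))$ for all $h$, and then $X\leftarrow X\cup\{i\}$.

**Lemma 5.** *For every nonempty $R\subseteq J$, the output of Algorithm 2 has a prefix $P$ with $w(P)\le w(R)/r$ such that*

*(a) $G_h(P)\ge(1-3/p)/r$ for all $h$, or*

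*(b) $G_h(R\mid P)<1$ for some $h$.*

The proof is in the Appendix. We define the family $\mathcal C$ through short computations.

**Definition 6.** *Let $\Theta=\{af(i)/p\colon i\in I,\ a\in\{1,\dots,np\}\}$. A **recipe** is a sequence of sets, each of which is*

- *empty or a singleton, or*
- *the union of two earlier sets, or*
- *a prefix of the output of Algorithm 2 for earlier sets $Y_h$ and numbers $t_h\in\Theta$.*

*The family $\mathcal C$ consists of all sets that occur in a recipe of length at most*
$$\ell:=(2r\Lambda^2+1)\big(2q+r\Lambda(\Lambda^2+2)\big).$$

Each step of a recipe has at most $1+n+\ell^2+\Lambda(n+1)(\ell n^2p)^\Lambda$ choices, and $\ell$ is a constant. Hence $\mathcal C$ can be listed in polynomial time.

### 4.2. Replacing all sets simultaneously.

*Proof of Theorem 3.* We construct the sets $A_j$ with knowledge of the $O_j$, and afterwards show that they have short recipes. Let $F_j=f(O_j)$.

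*Initialization.* Start with $L_j=\emptyset$. While some $i\in O_j$ has $f(i\mid L_j)>F_j/q$, add it to $L_j$. Then $|L_j|<q$, and $L_j=O_j$ if $|O_j|=1$. Put $R_j=O_j\setminus L_j$ and $A_j=L_j$.

*Rounds.* We perform $r$ rounds of $\Lambda$ phases each. In phase $c$, we extend all $A_j$ with $j\equiv c\pmod\Lambda$. No two of these indices lie in a common $W\in\mathcal W$, so the extensions of one phase do not affect each other.

To extend $A_j$, let $d_W=f(O_j\mid A_W)=f(R_j\mid A_W)$ for each $W\ni j$, evaluated with the current sets. Call $W$ *active* if $d_W\ge3F_j/p$. If no $W$ is active, we add $P=\emptyset$. Otherwise $R_j\neq\emptyset$, and for each active $W$ we choose
$$t_W\in\Theta\cap[\,d_W-2F_j/p,\ d_W-F_j/p\,].$$
This is possible. With $\theta=\max_{i\in O_j}f(i)/p$, the interval has length at least $\theta$ and lies in $[\theta,np\theta]$.

Run Algorithm 2 on the sets $A_W$ and the numbers $t_W$ of the active $W$. Every $i\in R_j$ satisfies
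$$f(i\mid A_W)\le F_j/q\le pt_W/q=t_W/(p\mu),$$
so $R_j\subseteq J$. We add to $A_j$ the prefix $P$ that Lemma 5 provides for $R_j$.

*Weights.* In the end, $w(A_j)\le w(L_j)+r\cdot w(R_j)/r=w(O_j)$.

*Values.* Call a round *bad* for $j$ if only alternative (b) holds in Lemma 5. In such a round, $f(O_j\mid A_W)$ drops by more than $F_j/p$ for some $W\ni j$. Each of these at most $\Lambda$ quantities lies in $[0,F_j]$ and never increases. So at most $\Lambda p$ rounds are bad for $j$.

Let $E_{j,\tau}=F_j$ if round $\tau$ is bad for $j$, and $E_{j,\tau}=5F_j/p$ otherwise. Then
$$\frac1r\sum_{\tau=1}^rE_{j,\tau}\le\Big(\frac5p+\frac{\Lambda p}r\Big)F_j=\frac{6F_j}p. \tag{5}$$
Moreover, the set $P$ added to $A_j$ in round $\tau$ satisfies
$$f(P\mid A_W)\ge(d_W-E_{j,\tau})/r\qquad\text{for all }W\ni j. \tag{6}$$
Indeed, the right-hand side is nonpositive if the round is bad or $W$ is inactive. In the remaining case, (6) follows from (a), since $(1-3/p)t_W\ge d_W-5F_j/p$.

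Fix $W$, and let $\Delta_\tau$ be the value of $f(O_W)-f(A_W)$ after round $\tau$. By submodularity and monotonicity, the numbers $d_W$ used in round $\tau$ by the indices $j\in W$ sum to at least $\Delta_\tau$. Summing (6) over $j\in W$ therefore gives
$$\Delta_{\tau-1}-\Delta_\tau\ge\frac1r\Big(\Delta_\tau-\sum_{j\in W}E_{j,\tau}\Big).$$
We iterate this inequality and use $\Delta_0\le f(O_W)$, (5), $|W|\le\Lambda$, and $F_j\le f(O_W)$. This yields
$$\Delta_r\le\Big(\big(1+\tfrac1r\big)^{-r}+\frac{6\Lambda}p\Big)f(O_W)\le\Big(\frac1e+\frac1r+\frac{6\Lambda}p\Big)f(O_W)\le\Big(\frac1e+\varepsilon\Big)f(O_W).$$

*Recipes.* Each $L_j$ has a recipe of length at most $2q$. In one phase, the new $A_j$ arises from the old sets $A_{j'}$ with $|j'-j|<\Lambda$. This takes at most $\Lambda^2$ unions, one prefix of Algorithm 2, and one more union.

There are $r\Lambda$ phases, so the final $A_j$ is built only from indices $j'$ with $|j'-j|\le r\Lambda^2$. Each of them contributes at most $2q+r\Lambda(\Lambda^2+2)$ steps. Hence $A_j\in\mathcal C$. □

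We can now prove the main theorem.

*Proof of Theorem 2.* Choose a rational $\kappa>0$ with
$$1-\tfrac1e-4\varepsilon\le\kappa\le\big(1-\tfrac1e-\varepsilon\big)\tfrac{1-\varepsilon}{1+\varepsilon}.$$
Compute $\mathcal C$ as in Theorem 3 and apply Lemma 4. If a plan is found, return Algorithm 1 for this plan. It $\kappa$-meets all demands by Lemma 1.

It remains to show that a plan is found whenever some adaptive policy meets all demands. Take the plan of Lemma 2, and number its sets $O_1,\dots,O_N$ in the order in which they are pushed. A window spans at most $D$ stages, so its indices differ by less than $\Lambda$. Each set lies in at most $2D\le\Lambda$ windows.

Hence Theorem 3 applies, and we replace each $O_j$ by $A_j$. Gates are unchanged, and the load in each stage $j$ is at most $C_j$. Every window keeps a fraction $1-\frac1e-\varepsilon$ of its value. By Lemma 2(iii) and Lemma 3, the new plan is $\kappa$-feasible. Rescaling $\varepsilon$ completes the proof. □

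The running time is polynomial in the input length, with an exponent that is polynomial in $1/\varepsilon$. The factor cannot be improved, as we show in the Appendix.

**Proposition 1.** *Unless $P=NP$, Theorem 2 fails for every constant factor greater than $1-\frac1e$, even for coverage functions, unit weights, and a single demand.*

## 5. Adaptively meeting demands for a modular function.

For modular functions, prefixes of the density order can take the place of recipes.

**Theorem 4.** *For modular $f$, Theorem 2 holds with the factor $1-\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/\Lambda$, and sort the items by nonincreasing density $f(i)/w_i$. Let $\mathcal C$ consist of all sets $L\cup P$ with $|L|\le1/\delta$, where $P$ is a prefix of the sorted list of all items of value at most some threshold. This family has polynomial size. We apply Lemmas 4 and 1 with $\kappa=(1-2\varepsilon)/(1+\varepsilon)$.

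Suppose that some adaptive policy meets all demands, and take the plan of Lemma 2. We keep the gates and replace the other sets in the order in which they are pushed. For a set $O$ pushed in stage $b$, call an item *small* if its value is at most $\delta V_b$. Let $L$ consist of the items of $O$ that are not small.

**Case 1:** $|L|\ge1/\delta$. Then $f(O)>V_b$, so by Lemma 2(iv), $O$ lies in no window other than $W_b$. We replace $O$ by $1/\delta$ items of $L$. These alone give $f(W_b)>V_b$.

**Case 2:** $|L|<1/\delta$. We replace $O$ by $L\cup P$. Here $P$ is the longest prefix of the sorted small items for which the cost of $L\cup P$ in the new plan is at most $w(O)$.

The load in each stage $j$ is at most $C_j$. Consider a window $W$ without a set from Case 1. Put $V=V_{j-1}$ if $W=W_j^0$, and $V=V_j$ if $W=W_j$. We show that the value of $W$ decreases by at most $\varepsilon V$.

Let $O_1,\dots,O_k$ be the sets of $W$ other than gates, from bottom to top. Let $L_h\cup P_h$ replace $O_h$, and put $R_h=O_h\setminus L_h$. We use the following notation.

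- $N_h$ consists of the items of $P_h$ that lie in no lower set of the new window.
- $x_h$ is the first item after $P_h$ among those that are small for $O_h$.
- $\lambda_h$ is the density of $x_h$, with $\lambda_h=0$ if $x_h$ does not exist.
- $\nu_h=\min\{\lambda_h,\dots,\lambda_k\}$.

The lower sets of $W$ were recent when $O_h$ was pushed. So if $x_h$ exists, the maximality of $P_h$ gives $w(N_h)+w_{x_h}>w(R_h)$. In any case,
$$\nu_h\big(w(R_h)-w(N_h)\big)\le\delta V. \tag{7}$$

Next, we claim that
$$\sum_h\sum_{i\in R_h}\big(f(i)-\nu_hw_i\big)\le\sum_h\sum_{i\in N_h}\big(f(i)-\nu_hw_i\big). \tag{8}$$
All terms on the right are nonnegative. An item $i\in R_h$ is small for each of $O_h,\dots,O_k$. By Lemma 2(ii), it lies in no gate of $W$ and in no $L_{h'}$. There are three possibilities.

- If $i$ lies in no $N_{h'}$, it lies in no $P_{h'}$. Its density is then at most $\nu_h$, so its term is nonpositive.
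- If $i\in N_{h'}$ with $h'\le h$, then $\nu_{h'}\le\nu_h$.
- If $i\in N_{h'}$ with $h'>h$, its density is at least $\lambda_{h'}$ and at most each of $\lambda_h,\dots,\lambda_{h'-1}$. Hence $\nu_{h'}=\nu_h$.

In the last two cases, the term of $i$ on the left is at most its term on the right. This proves (8).

By (7) and (8), $\sum_hf(R_h)\le\sum_hf(N_h)+k\delta V$. The sets $N_h$ are pairwise disjoint. They also avoid every $L_{h'}$: for $h'<h$ this holds by definition, and for $h'\ge h$ the items of $L_{h'}$ are not small for $O_h$. A gate that belongs to some $N_h$ has value at most $\delta V$.

Thus the window loses at most $\delta V$ per set, and at most $\Lambda\delta V=\varepsilon V$ in total. By Lemma 2(iii) and Lemma 3, the new plan is $\kappa$-feasible. Rescaling $\varepsilon$ completes the proof. □

## 6. Approximating the most robust adaptive policy.

For a given instance, let $r^*$ be the largest robustness factor of an adaptive policy. To turn it into demands, we have to estimate $\mathrm{Opt}$. In the submodular case, this costs a second factor $1-\frac1e$.

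**Corollary 1.** *For every fixed $\varepsilon>0$, one can compute in polynomial time an adaptive policy with robustness factor at least $((1-\frac1e)^2-\varepsilon)\,r^*$. If $f$ is modular, one can achieve $(1-\varepsilon)\,r^*$.*

*Proof.* Scale the weights to integers. Let $\varphi(B)$ be the value found by a polynomial-time $\gamma$-approximation for the known capacity $B$, where we may assume $\varphi(w(I))=f(I)$. We have $\gamma=1-\frac1e$ in general (Sviridenko 2004), and $\gamma=1-\varepsilon$ for modular $f$ (Ibarra and Kim 1975).

Let $U_k=(1+\varepsilon)^k\min_if(i)$ for all $k\ge0$ with $U_k\le f(I)$, and let $B_0=\min_iw_i$. For $k\ge1$, find by bisection an integer $B_k$ with $\varphi(B_k-1)<U_k\le\varphi(B_k)$. Then $\mathrm{Opt}(B_k)\ge U_k$, so an optimal policy meets all demands $(B_k,r^*U_k)$. Moreover, if $k$ is the largest index with $B_k\le B$, then $\mathrm{Opt}(B)\le(1+\varepsilon)U_k/\gamma$.

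Apply Theorem 2 or 4 to the demands $(B_k,aU_k)$ for $a=1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$ until a policy is returned. At that point, $a\ge r^*/(1+\varepsilon)$. Trying the items by nonincreasing value shows that $r^*\ge1/n$, so only polynomially many calls are needed.

If $\kappa$ is the factor of the theorem used, the returned policy has robustness factor at least $\kappa\gamma r^*/(1+\varepsilon)^2$. Rescaling $\varepsilon$ gives the claim. □

## 7. Conclusion.

We compared deterministic universal and adaptive policies for a knapsack of arbitrary unknown capacity. For submodular functions, a fixed order can lose more than half of the optimum on an instance that an adaptive policy solves exactly. Adaptive policies, in turn, admit a compact normal form. It allows us to meet any achievable list of demands up to the factor $1-\frac1e-\varepsilon$, which is optimal up to $\varepsilon$ unless $P=NP$, and up to $1-\varepsilon$ in the modular case.

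Two gaps remain in this work. We have not determined the best worst-case factor of universal policies, and we give no positive guarantee for them. We also do not know whether the factor $(1-\frac1e)^2$ in Corollary 1 can be raised to $1-\frac1e$.

## A. Appendix.

### A.1. Proof of Lemma 5.

*Proof.* Let $X^*$ be the shortest prefix of weight greater than $w(R)/r$. It exists because $R\subseteq J$ and $r>1$. If a shorter prefix satisfies (b), we are done. So assume that $G_h(R\mid X)\ge1$ for all $h$ and all shorter prefixes $X$.

Let $\Phi=\sum_h\lambda_h$. At each such prefix $X$, submodularity gives
$$\sum_{o\in R\setminus X}\sum_h\lambda_hG_h(o\mid X)\ge\Phi.$$
The next item $i$ therefore satisfies $\sum_h\lambda_hG_h(i\mid X)\ge\Phi w_i/w(R)$. Its update multiplies $\Phi$ by at most $\exp(-\mu w_i/w(R))$. After $X^*$ has been output, we have
$$\lambda_h\le\Phi\le\Lambda e^{-\mu/r}=\Lambda e^{-p\Lambda}\le e^{-(p-1)\Lambda}.$$

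On the other hand, each update multiplies $\lambda_h$ by $1-x$, where $x=\mu G_h(i\mid X)\in[0,1/p]$. Since $1-x\ge\exp(-x/(1-1/p))$ on this interval,
$$\lambda_h\ge\exp\big(-\mu G_h(X^*)/(1-1/p)\big).$$
Comparing the two bounds and using $\mu=pr\Lambda$ yields $G_h(X^*)\ge(1-1/p)^2/r$ for all $h$.

Let $P$ be $X^*$ without its last item. Then $w(P)\le w(R)/r$, and
$$G_h(P)\ge\frac{(1-1/p)^2}r-\frac1{p\mu}\ge\frac{1-3/p}r.$$
Hence $P$ satisfies (a). □

### A.2. Proof of Proposition 1.

*Proof.* In maximum coverage, one chooses $k$ sets from a given family so as to cover as many elements as possible. Feige (1998) showed that no polynomial-time algorithm approximates this problem by a constant factor $\kappa>1-\frac1e$ unless $P=NP$.

Suppose that Theorem 2 holds with such a factor. Take the nonempty sets as items of weight $1$, and let $f$ count the covered elements. For every integer $T$ from $1$ to the number of elements, apply the algorithm to the demand $(k,T)$. Execute each returned policy at capacity $k$.

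If $T$ is the optimal coverage, the policy that tries an optimal choice of sets meets the demand. The algorithm must then return a policy, and this policy packs at most $k$ sets that cover at least $\kappa T$ elements. The best of all outcomes is therefore a $\kappa$-approximation. □
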